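# Learning Cost Functions: A Myhill–Nerode Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular cost functions extend regular languages to functions from words to $\mathbb N\cup\{\infty\}$, taken up to boundedness. Their known syntactic congruences, and the known algorithm for learning them, refer to formal limits of words, whose cost no experiment can determine. We base both on values alone. First, we prove a Myhill–Nerode theorem: an arbitrary function is regular if and only if it has finite index, and the index is the size of its minimal stabilization semigroup. Second, we give a learner that sees only words and their values, subject to adversarial distortion. Its number of queries is polynomial in the size of the semigroup and the distortion, whatever the length of the counterexamples. It uses polynomially many arithmetic operations on compressed words. We also show that the characterization fails for finite trees.

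## 1 Introduction

Active learning reconstructs an automaton from experiments on a black box. Angluin's $\mathsf L^*$ algorithm [1] does so for regular languages. It rests on the Myhill–Nerode theorem: a language is regular exactly if experiments distinguish only finitely many words. Urbat and Schröder [18] carry the method over to languages recognized by monad algebras, and thereby obtain the first learner for *regular cost functions* [4, 5]. This class includes the functions defined by distance automata, B- and S-automata, and cost monadic logic.

For cost functions, however, both the experiments and the theorem behind them are missing. The learner of [18] works on terms such as $(a^\sharp b)^\sharp$, which stands for the words $(a^nb)^n$ with $n$ growing. Its teacher must say whether the target is bounded along such a sequence, which no finite set of values determines. The teacher must also judge hypotheses that need not describe any cost function. Moreover, a function that distinguishes only finitely many terms need not be regular.

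We close both gaps by using contexts with *arbitrarily many holes*, all filled with the same word. Such a context separates two words if one of them gives a small value and the other a much larger one. The *index* of a function is the number of words that can be pairwise separated. Our first result (Theorem 3.2) is that

$$f \text{ is regular}\iff f\text{ has finite index},$$

with no side condition on $f$. This fails for contexts with one hole. It also fails on trees, even for substitutions of all arities.

Our second result (Theorem 5.6) is a learner whose teacher only reports values of words and exhibits single words on which a hypothesis is far off. Its hypotheses are stabilization semigroups. The main obstacle is that errors accumulate: a long counterexample may contain many small errors, none of which is visible alone. We therefore rewrite it in a number of parallel rounds that depends only on the size of the hypothesis. Some round changes the value sharply, and that round yields a separating context.

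**Related work.** The theory of regular cost functions is due to Colcombet [4, 5], building on Simon's factorization forests [16]. Minimal stabilization semigroups were constructed in [7]. For functions already known to be regular, Kuperberg [13] describes them by a congruence on terms; see also [9]. The closest result to Theorem 3.2 is Toruńczyk's characterization for languages of profinite words [17], which combines finiteness of a congruence with a topological side condition. Nonstandard methods were brought to the subject in [6].

Our table construction adapts the counterexample analysis of Rivest and Schapire [15] and the repair of algebraic laws in [11]. Our handling of compressed words follows Jeż [12]. Exact learning over general semirings can be approached by constraint solving [10], but does not give polynomial time bounds of the kind sought here. The example on trees adapts an idea of Bojańczyk and Klin [3].

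Full proofs are in the appendix.

## 2 Preliminaries

Words are nonempty and logarithms are binary. We use standard facts on Green's relations in finite semigroups [14].

**Cost functions.** For $f,g\colon\Sigma^+\to\mathbb N\cup\{\infty\}$, write $f\approx g$ if they are bounded on the same sets of words. Equivalently, $f\le\alpha\circ g$ and $g\le\alpha\circ f$ for a nondecreasing $\alpha\colon\mathbb N\to\mathbb N$, extended by $\alpha(\infty)=\infty$.

**Stabilization semigroups.** A *stabilization semigroup* is a finite ordered semigroup $M$ with a monotone map $\sharp$ from idempotents to idempotents such that

$$e^\sharp\le e,\qquad (e^\sharp)^\sharp=e^\sharp,\qquad (ab)^\sharp=a(ba)^\sharp b$$

whenever $e$, $ab$ and $ba$ are idempotent. In particular $ee^\sharp=e^\sharp e=e^\sharp$. We extend $\sharp$ to all elements by first taking the idempotent power. The extension is monotone. If $|M|\le m$ and $m\ge2$, then $x^{m!}$ is idempotent and

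$$\begin{gathered}(xy)z=x(yz),\qquad x(yx)^\sharp=(xy)^\sharp x,\qquad x^\sharp\le x^{m!},\\ x^\sharp x^\sharp=(x^\sharp)^\sharp=x^\sharp x^{m!}=x^\sharp .\end{gathered}\tag{1}$$

For the second law, apply the last axiom to $x$ and $(yx)^{m!-1}y$.

**Evaluation.** For $n\ge2$, let $\leadsto_n$ be the least relation between words over $M$ and elements of $M$ such that:

- $a\leadsto_n a$ for each $a\in M$;
- $u\leadsto_n a$ and $a\le b$ imply $u\leadsto_n b$;
- $u\leadsto_n a$ and $v\leadsto_n b$ imply $uv\leadsto_n ab$;
- if $e$ is idempotent, $k>n$ and $u_1,\dots,u_k\leadsto_n e$, then $u_1\cdots u_k\leadsto_n e^\sharp$.

The relation shrinks as $n$ grows. A *recognizer* is a stabilization semigroup $M$ with a map $h\colon\Sigma\to M$ and a downward closed set $I\subseteq M$. Reading letters of $\Sigma$ through $h$, put

$$[\![M]\!](w)=\inf\{n\ge2 : \text{there is no } b\in I\text{ with } w\leadsto_n b\}.$$

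A function $f$ is *regular* if $f\approx[\![M]\!]$ for some recognizer $M$.

An *$n$-tree* for $w$ is an ordered tree labelled in $M$ whose leaves spell $w$. Each inner node has at least two children and is of one of two kinds:

- A *product node* has at most $n$ children and carries the product of their labels.
- A *$\sharp$-node* has children with a common idempotent label $e$ and carries $e^\sharp$.

The *value* is the label of the root. The tree is *exact* if every $\sharp$-node has more than $n$ children. In that case its value $a$ satisfies $w\leadsto_n a$.

**Theorem 2.1 (Colcombet [5, Section 3]).** *For each $n\ge2$, every word over $M$ has an exact $n$-tree of height at most $3|M|$ in which each product node is binary or has children with a common idempotent label.*

We need an explicit form of the comparison theorem of [5].

**Lemma 2.2 (Comparison).** *Let $|M|\le m$, and let $w$ have an $n$-tree of height at most $p$ and value $a$. If $w\leadsto_{n'}b$ with $n'\ge n^{(m+3)p}$, then $a\le b$.*

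By these two results, $[\![M]\!](w)$ is polynomially related to the least $n$ for which $w$ has a tree as in Theorem 2.1 with value outside $I$. So our notion of regularity is the usual one.

**Magnitudes.** Fix a *scale*, that is, integers $N_0=2$ and $N_{j+1}\ge N_j^2$. The *standard scale* is $N_j=2^{2^j}$. Put

$$\|x\|=\inf\{j:x\le N_j\},\qquad G_M(w)=\big\|[\![M]\!](w)\big\|.$$

For a single letter $a\in M$, the value $G_M(a)$ is $\infty$ if $a\in I$ and $0$ otherwise.

Functions $f,g$ are *within distance $d$* if, for every $w$, the magnitudes $\|f(w)\|$ and $\|g(w)\|$ are both infinite or differ by at most $d$. This implies $f\approx g$. Conversely, equivalent functions are within distance $1$ on a suitable scale. On the standard scale, finite distance means that $\alpha$ can be taken polynomial.

**Lemma 2.3 (Substitution).** *Let $|M|\le m$, let $w=u_1\cdots u_k$, and let $v=a_1\cdots a_k$ be a word over $M$.*

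1. *If $u_i\leadsto_{N_j}a_i$ for all $i$, then $G_M(w)\ge\min(j+1,G_M(v))$.*
2. *If each $u_i$ has an $N_j$-tree of height at most $p$ and value $a_i$, then*
$$G_M(w)\le\max(j,G_M(v))+\lceil\log((m+3)(p+3m))\rceil .$$

**Expressions and programs.** An *expression* is a circuit with inputs in $\Sigma$ and gates for product and $\sharp$. It has a value in every recognizer.

A *program* is an acyclic grammar with one rule per nonterminal, either $X\to\beta$ for a string $\beta$, or $X\to Y^k$ for an integer $k$. It describes one word, and its size is its number of symbols.

Running times count arithmetic operations at unit cost. We use addition, subtraction, multiplication, comparison, access to the numbers $N_j$, and division with remainder by numbers of polynomial value.

## 3 A Myhill–Nerode Theorem

A *context* is a word $C$ over $\Sigma\cup\{\square\}$. We write $C[u]$ for the result of replacing every $\square$ by $u$.

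**Definition 3.1 (Index).** Let $f\colon\Sigma^+\to\mathbb N\cup\{\infty\}$ be any function. Words $u,v$ are *$(k,\ell)$-separated* if, for some context $C$, one of $f(C[u])$ and $f(C[v])$ is at most $k$ and the other exceeds $\ell$. The *index* of $f$ is the least $m$ with the following property: for every $k$ there is $\ell\ge k$ such that no $m+1$ words are pairwise $(k,\ell)$-separated. If there is no such $m$, the index is infinite.

The index is invariant under $\approx$. If $f$ is $0$ on a language and $\infty$ elsewhere, it is the size of the syntactic semigroup.

**Theorem 3.2.** *A function $f\colon\Sigma^+\to\mathbb N\cup\{\infty\}$ is regular if and only if its index is finite. In that case the index is the least size of a recognizer $M$ with $f\approx[\![M]\!]$.*

**Example 3.3 (Terms and single holes do not suffice).** For $w\in\{a,b\}^+$, let $f(w)$ be the number of different lengths of maximal blocks of $a$'s.

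1. Replace the $\sharp$-gates of an expression by arbitrary powers. Each gate creates at most one new block away from the ends, so $f$ is bounded on the resulting words. Thus terms cannot tell $f$ from the zero function.
2. Yet $f$ is not regular. Otherwise, by (1) and Lemma 2.3(1), no expression would have its value in $I$. Theorem 2.1 with $n=2$ and Lemma 2.2 would then make $f$ bounded.
3. We have
$$\max(f(x),f(u),f(y))-2\le f(xuy)\le f(x)+f(u)+f(y)+2 .$$
Hence $f$ would have index at most $2$ if contexts had only one hole.

Definition 3.1 extends to functions on finite trees. For *arity $r$*, replace words by terms in the variables $x_1,\dots,x_r$, each of which may occur any number of times. Contexts are then ground terms with an additional symbol $\square$ of rank $r$.

**Proposition 3.4 (Trees).** *There are uncountably many inequivalent functions on finite trees that have finite index in every arity. In particular, some of them are not regular in the sense of [8].*

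## 4 Evaluation in Parallel Rounds

In this section, $H$ is a recognizer with at most $m$ elements, where $m\ge2$. We put

$$D=8m^4,\qquad \delta=\lceil\log((m+3)(2D+3m))\rceil .$$

**Definition 4.1 (Round).** A *round at level $j$* rewrites a chosen set of disjoint factors of a word over $H$ in one of three ways.

1. *Contraction.* For one pair $(a,b)$, each factor $ab$ becomes the letter $a\cdot b$.
2. *Expansion.* This is the reverse of a contraction.
3. *Counting.* For one idempotent $e$, each factor $e^k$ becomes $e$ if $k\le N_j$, and $e^\sharp$ otherwise. The exponents $k\ge1$ may vary.

**Theorem 4.2.** *Every word over $H$ can be reduced to one letter in at most $4m^4$ rounds at level $j$. Given a program for the word, one can compute in polynomial time programs for the words before and after each round, with the affected factors marked. For counting rounds, the marks record which case applied.*

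The remaining letter tells on which side of $j$ the magnitude of the word lies, unless that magnitude is close to $j$.

**Lemma 4.3.**

1. *Let a round at level $j$ turn $v$ into $v'$. If $G_H(v)\le j$, then $G_H(v')\le G_H(v)+\delta$. If $G_H(v)>j+\delta$, then $G_H(v')\ge G_H(v)-\delta$.*
2. *Let at most $4m^4$ such rounds reduce $w$ to the letter $r$, and let $t>(4m^4+1)\delta$. If $G_H(w)\le j-t$, then $r\notin I_H$. If $G_H(w)\ge j+t$, then $r\in I_H$.*

## 5 A Black-Box $\mathsf L^*$ Algorithm

The teacher knows a function $f$. Write $F(w)=\|f(w)\|$. The learner may ask two kinds of questions.

1. *Value queries.* Given a program for $w$, what is $f(w)$?
2. *Equivalence queries.* The learner submits a recognizer $H$ and a tolerance $t$. The teacher may accept if $f\approx[\![H]\!]$. If it does not accept, it returns a *counterexample*: a program for a word $w$ and a level $j$ such that one of $F(w)$, $G_H(w)$ is at most $j-t$ and the other is at least $j+t$.

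If $f\not\approx[\![H]\!]$, counterexamples exist for every $t$. The *size* of a counterexample is $j$ plus the size of its program.

**Assumptions 5.1.** Until the main algorithm, suppose the learner knows $m\ge\max(2,|\Sigma|)$ and $d$ such that $f$ is within distance $d$ of $[\![M]\!]$, for an unknown recognizer $M$ with $|M|\le m$. Put

$$\gamma=d+\lceil2\log m\rceil+\delta,\qquad g=5\gamma(m+1),\qquad t=18m^4g .$$

Let $v$ be a word whose letters are expressions, and let $\bar v$ be the word of their values in $M$. For a level $L$, obtain $v\langle L\rangle\in\Sigma^+$ by reading each $\sharp$ as the power $m!\,(N_L+1)$. One value query gives the *reading*

$$\mathrm{read}_L(v)=\min\big(L,F(v\langle L\rangle)\big).$$

**Lemma 5.2.** *If all expressions in $v$ have depth at most $D$, then*
$$|\mathrm{read}_L(v)-\min(L,G_M(\bar v))|\le\gamma .$$

**Definition 5.3 (Probe).** A *probe* consists of a context $C$, a level $L$ and a threshold $\theta$. Its *outcome* on an expression $E$ is $1$ if $\mathrm{read}_L(C[E])<\theta-\gamma$, and $0$ if $\mathrm{read}_L(C[E])>\theta+\gamma$. Otherwise it raises an *alarm*, upon which $\theta$ is increased by $5\gamma$.

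To interpret a probe, put $\rho(a)=\min(L,G_M(C[a]))$ for $a\in M$. By Lemma 2.3(1), $\rho$ is antitone. For an expression of depth at most $D$ and value $a$, Lemma 5.2 gives two facts.

- **(P1)** If there is no alarm, the outcome is $1$ exactly if $\rho(a)<\theta$. It is thus a monotone function of $a$.
- **(P2)** An alarm implies $|\rho(a)-\theta|\le2\gamma$. So each $a$ causes at most one alarm, and the probe raises at most $m$ in total.

The *base probe* is $(\square,6\gamma,3\gamma)$. It never raises an alarm, and its outcome is $0$ exactly on the expressions with value in $I$.

A *column* is a pair of a probe and an expression $B$ with an additional input $\square$. Its entry for $E$ is the outcome of the probe on $B[E]$. These entries form the vector $\mathrm{row}(E)$, and rows are ordered componentwise.

> **Build hypothesis**
>
> **Input:** A list of probes, including the base probe.
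>
> (0) Start with the columns $(P,\square)$ for all probes $P$. Return to this step after any alarm.
>
> (1) Starting from the letters, collect expressions with distinct rows until products and $\sharp$ give no new row. Let $H$ be the set of rows, and let $E_a$ be the expression with row $a$. Put
> $$h(\sigma)=\mathrm{row}(\sigma),\qquad a\cdot b=\mathrm{row}(E_aE_b),\qquad a^\sharp=\mathrm{row}(E_a^\sharp).$$
> Let $I_H$ consist of the rows with entry $0$ in the column (base probe, $\square$).
>
> (2) Suppose $a\le b$ in $H$, but $\mathrm{row}(B[E_a])\le\mathrm{row}(B[E_b])$ fails in a column $(P,B')$, where $B$ is $\square E_c$, $E_c\square$ or $\square^\sharp$. Add the column $(P,B'[B])$ and go to (1).
>
> (3) Suppose $\mathrm{row}(s(E_a,E_b,E_c))\neq s^H(a,b,c)$ for a side $s$ of a law in (1) of Section 2, with $x^{m!}$ computed by repeated squaring. Replace the gates of $s$, bottom-up and one at a time, by the expressions representing their values in $H$. Two consecutive results $B[X]$ and $B[Y]$ differ in some column $(P,B')$. Add the column $(P,B'[B])$ and go to (1).
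>
> (4) Return $H$, with $\sharp$ restricted to idempotents.

**Lemma 5.4.** *Between two alarms, at most $m^2$ columns are added, there are at most $m$ rows, and all expressions have depth at most $D$. The result $H$ is a recognizer. Each of the following* rules*, where $e$ is idempotent in $H$, relates two expressions with equal rows:*$$\sigma\leftrightarrow E_{h(\sigma)},\qquad E_aE_b\leftrightarrow E_{a\cdot b},\qquad E_e\leftrightarrow E_e^{m!},\qquad E_e^\sharp\leftrightarrow E_{e^\sharp}.$$

A *rule step* applies one rule at any number of disjoint places.

> **Add probe**
>
> **Input:** The hypothesis $H$ and a counterexample $(w,j)$.
>
> (0) Put $L=j+t$. Reduce $h(w)$ to a letter $r$ by Theorem 4.2, at level $j$.
>
> (1) Transform $w$ into $E_r$. First replace each letter $\sigma$ by $E_{h(\sigma)}$, in $|\Sigma|$ rule steps. Then imitate each contraction or expansion by one rule step, and each counting round by four steps:
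>
> - (a) in the marked factors, replace $E_e$ by $Z=E_e^{m!}$;
> - (b) replace each marked $Z^k$ by $Z$ if $k\le N_j$, and by $E_e^\sharp$ otherwise;
> - (c) replace the resulting $Z$'s by $E_e$;
> - (d) replace the resulting $E_e^\sharp$'s by $E_{e^\sharp}$.
>
> (2) Take $\mathrm{read}_L$ of all these words. Find a rule step whose two readings $y<y'$ satisfy $y'-y\ge g$.
>
> (3) Write the two words of that step as $C[X\langle L\rangle]$ and $C[Y\langle L\rangle]$, where $X\leftrightarrow Y$ is its rule. Add the probe $(C,L,y+2\gamma)$.

**Lemma 5.5.** *Step (2) always succeeds. For every threshold that the new probe ever takes, the test in (P1) distinguishes the values of $X$ and $Y$ in $M$.*

It remains to remove the prior knowledge of $m$ and $d$.

> **Black-box $\mathsf L^*$ algorithm**
>
> **Goal:** Find a recognizer $H$ with $f\approx[\![H]\!]$.
>
> (0) Put $m=\max(2,|\Sigma|)$.
>
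> (1) Put $d=m$, and start with the base probe alone.
>
> (2) Build a hypothesis $H$ and submit $(H,t)$. If the teacher accepts, return $H$.
>
> (3) Add a probe from the counterexample and go to (2).
>
> Double $m$ and go to (1) if any of the following occurs: more than $m$ rows, more than $m^2$ added columns, more than $m$ alarms of one probe, more than $m^2$ counterexamples, an $H$ that is not a recognizer, or a failure in Step (2) of "Add probe".

**Theorem 5.6.** *Let $f$ be within distance $d$ of $[\![M]\!]$ for some recognizer $M$, and put $\mu=|\Sigma|+|M|+d$. Without knowing $M$ or $d$, the algorithm returns a recognizer for $f$ with $O(\mu)$ elements. It asks $O(\mu^2)$ equivalence queries and $\mu^{O(1)}$ value queries. Its running time is polynomial in $\mu$ and the size of the largest counterexample.*

The result can then be minimized as in [7].

**Remark 5.7 (Testing).** The proof of Lemma 5.5 needs only a pair $(w,j)$ such that either $r\in I_H$ and $F(w)\le j-t$, or $r\notin I_H$ and $F(w)\ge j+t$. The learner can check this condition with one value query. Equivalence queries can therefore be replaced by random tests as in [1], for any distribution on pairs $(w,j)$.

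**Remark 5.8 (Size measures).**

1. Theorem 5.6 counts arithmetic operations, not bit operations. Even on the standard scale, the exponents in the queries can have exponentially many digits.
2. The semigroup can be much larger than an automaton for $f$. Under cryptographic assumptions, no learner is polynomial in the size of a distance automaton, since these include nondeterministic finite automata [2].

## 6 Conclusions and Future Work

Regular cost functions on words are exactly the functions for which substitution experiments distinguish boundedly many words. The same experiments suffice to learn them.

Two questions remain open. One is whether the tolerance can be lowered to $O(d+\log m)$, which would allow numbers with polynomially many digits when $d$ is logarithmic. The other concerns trees. Proposition 3.4 shows that finite index is too weak there, and it is unclear which additional condition would support learning.

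## A Appendix: Proofs

### Proof of Lemma 2.2

Fix the tree. A *group* is the root or a nonempty sequence of consecutive siblings. A group with more than $n$ members consists of children of a $\sharp$-node. If their label is $z$, give the group the value $z^\sharp$. Give any other group the product of its labels. The value of a partition of an interval of positions into groups is the product of the values of its groups.

Two operations do not increase this value: merging adjacent groups of siblings, and replacing the group of all children of a node by that node. When neither applies, the members are exactly the maximal nodes inside the interval. Indeed, a deepest member whose parent lies inside the interval would permit a further operation.

Write $T(X)$ for the value of this final partition of the interval $X$. On the interval of a node, $T$ gives the label of that node. For adjacent intervals, $T(XY)\le T(X)T(Y)$.

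We prove by induction on derivations that $X\leadsto_{n'}b$ implies $T(X)\le b$. Only the last rule needs an argument. Let $X=X_1\cdots X_k$ with $k>n'$ and $T(X_i)\le e$ for all $i$. Mark the first position of each $X_i$, and put

$$R=m(m+1)(n+2)\le n^{m+3}.$$

Since $k>R^p$, some node has more than $R$ children that contain marks. It is a $\sharp$-node. Let $z$ be the label of its children.

Select every $(n+2)$-th marked child, starting with the first, and choose one mark in each. Cutting just before the mark splits the child into parts with $T$-values $l$ and $r$, where $z\le lr$. If the left part is empty, $l$ is a formal unit. More than $m(m+1)$ children are selected, so two of them give the same pair $(l,r)$.

More than $n$ whole children lie between these two. The interval $X_i\cdots X_{i'-1}$ between their marks therefore has $T$-value $q=rz^\sharp l$, and $q\le e$. From $z^\sharp=z^\sharp z\le z^\sharp lr$ we get $z^\sharp\le(z^\sharp lr)^\sharp$. By the laws (1),

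$$q=rz^\sharp z^\sharp l\le r(z^\sharp lr)^\sharp z^\sharp l=q^\sharp q\le e^\sharp e=e^\sharp .$$

All other intervals $X_{i''}$ have value at most $e$, so $T(X)\le e^\sharp$. ∎

### Proof of Lemma 2.3

(1) Let $i\le j$ and $G_M(v)>i$. Then $v\leadsto_{N_i}b$ for some $b\in I$. Inserting the derivations for the factors of $w$ gives $w\leadsto_{N_i}b$. Hence $G_M(w)>i$.

(2) We may assume that $i=\max(j,G_M(v))$ is finite. Take an exact $N_i$-tree for $v$ from Theorem 2.1. Its value $r$ lies outside $I$, because $v\leadsto_{N_i}r$. Grafting the given trees onto its leaves yields an $N_i$-tree for $w$ of height at most $p+3m$.

Put $q=(m+3)(p+3m)$ and $n'=N_{i+\lceil\log q\rceil}\ge N_i^q$. By Lemma 2.2, $w\leadsto_{n'}b$ implies $r\le b$, and hence $b\notin I$. ∎

### Proof of Theorem 3.2

**Recognizers bound the index.** Let $M$ be a recognizer and fix $j$. Among any $|M|+1$ words, two words $u,v$ have exact $N_j$-trees of height at most $3|M|$ with the same value $a$. Suppose $G_M(C[u])\le j$. Lemma 2.3(1) gives $G_M(C[a])\le j$. Lemma 2.3(2) then bounds $G_M(C[v])$ in terms of $j$ and $|M|$ alone. The same holds with $u$ and $v$ exchanged. So $[\![M]\!]$ has index at most $|M|$.

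**The quotient.** Now let $f$ have index $m$. We construct a recognizer with at most $m$ elements.

Fix a nonprincipal ultrafilter on $\mathbb N$. *Hyperwords*, *hypercontexts* and *hypernumbers* are sequences of words, contexts and positive integers. Operations act componentwise, and a statement holds if it holds on a set of components in the ultrafilter. A sequence is *limited* if it is at most some constant. A hyperword $w$ is *cheap* if $f(w)$ is limited.

We use Robinson's overspill principle in the following form. Given hyperwords $w_k=(w_{k,i})_i$ for $k\ge1$, put $w_\nu=(w_{\nu_i,i})_i$.

**(O)** *If $w_\nu$ is cheap for all unlimited $\nu$, then some $w_k$ is cheap.*

To see this, suppose no $w_k$ is cheap. Let $\nu_i$ be the largest $k\le i$ with $f(w_{k,i})\ge k$, or $1$ if there is none. Then $\nu$ is unlimited and $f(w_\nu)\ge\nu$.

Write $u\preceq v$ if, for every hypercontext $C$, cheapness of $C[u]$ implies cheapness of $C[v]$. Let $\sim$ be the induced equivalence. Both relations are preserved by hypercontexts.

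There are at most $m$ classes. Otherwise take $m+1$ inequivalent hyperwords, and a constant $k$ bounding the finitely many cheap witnesses to their inequivalence. For every $\ell$, some component then consists of $m+1$ pairwise $(k,\ell)$-separated words, a contradiction.

The classes form an ordered semigroup $S$. Let $h(\sigma)$ be the class of $\sigma$, and let $I$ be the set of classes that are not cheap. This set is downward closed. Since $\square^\nu$ is a hypercontext, $a\mapsto a^\nu$ is a well-defined monotone map on $S$.

**Claim 1.** *For idempotent $e$, the element $e^\nu$ is the same for all unlimited $\nu$.*

*Proof.* Each $e^\nu$ is idempotent, since $e^\nu e^\nu=(e^2)^\nu$. Hence $\nu\le\nu'$ implies $e^\nu e^{\nu'}=e^{\nu'}e^\nu=e^{\nu'}$. It follows that the fibres of $\nu\mapsto e^\nu$ are convex. So there cannot be $m$ disjoint intervals $[\nu,\nu']$ with $e^\nu\ne e^{\nu'}$.

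Suppose the claim fails for the class of some hyperword $u$. As $u\sim u^{m!}$, looking at components gives a constant $k$ with the following property. For each integer $b$ there are an ordinary word $x$ and integers $b<n<n'$ such that $x^{m!n}$ and $x^{m!n'}$ are $(k,b)$-separated.

In component $i$, make $m^2$ such choices in succession. Use $b=i$ for the first, and let $b$ be the preceding $n'$ for each later one. This yields hyperwords $u_1,\dots,u_{m^2}$ and disjoint intervals $[\nu_s,\nu_s']$ with

$$(u_s^{m!})^{\nu_s}\not\sim(u_s^{m!})^{\nu_s'} .$$

The classes of the $u_s^{m!}$ are idempotent, and one of them occurs at least $m$ times. This contradicts the first paragraph. ∎

Define $e^\sharp=e^\nu$ for unlimited $\nu$. This map is monotone and has idempotent values. By Claim 1,

$$(e^\sharp)^\sharp=e^{\nu^2}=e^\sharp,\qquad (ab)^\sharp=(ab)^{\nu+1}=a(ba)^\sharp b .$$

Let $u$ represent $e$. If $C[u^\nu]$ is cheap for one unlimited $\nu$, it is cheap for all of them. By (O), some $C[u^k]$ is cheap, and hence so is $C[u]$. Thus $e^\sharp\le e$, and $S$ is a recognizer.

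The definition of $\sim$ only allows replacing copies of one hyperword. We next handle powers with different exponents simultaneously.

**Claim 2.** *Let $u$ represent an idempotent, and let $\nu$ be unlimited. In each component of $w$, mark disjoint factors that are powers of $u$. Let $w\{x\}$ result from replacing all of them by $x$.*

1. *If all exponents are below one constant, then $w\sim w\{u\}$.*
2. *If all exponents are at least $\nu$, then $w\sim w\{u^\nu\}$.*
3. *In all cases, $w\{u^\nu\}\preceq w\preceq w\{u\}$.*

*Proof.* For (1), replace occurrences of $u^2$ by $u$ in a constant number of steps.

For (2), let $\kappa$ be unlimited and at least as large as all exponents. In each marked factor, replace one $u^\nu$ by the equivalent $u^{\nu+\kappa}$. All exponents now lie in $[\kappa,2\kappa]$. One simultaneous replacement of occurrences of $u^2$ by $u$ makes them all equal to $\kappa$. Finally, replace $u^\kappa$ by $u^\nu$.

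The left inequality in (3) follows in the same way, starting by replacing one $u$ in each factor by $u^{1+\kappa}\preceq u$.

For the right inequality, let $C[w]$ be cheap. Obtain $w_k$ from $w$ by replacing with $u$ only the marked factors of exponent at least $k$. For unlimited $\nu'$, part (2) and $u^{\nu'}\preceq u$ give $w\preceq w_{\nu'}$, so $C[w_{\nu'}]$ is cheap. By (O), some $C[w_k]$ is cheap. By part (1), $w_k\sim w\{u\}$. ∎

**Claim 3.** *Let $w$ be a hyperword and $n\ge2$ a hypernumber. In each component take an $n$-tree over $S$ as in Theorem 2.1, and let $r$ be the value of these trees on a set in the ultrafilter. If $n$ is constant, then $r\le[w]$. If $n$ is unlimited, then $[w]\le r$.*

*Proof.* Fix a representative $u_a$ of each $a\in S$. Replace each letter $\sigma$ by $u_{h(\sigma)}$. Then go up the trees, replacing the factor of each node by the representative of its label. Treat together all nodes that have the same height, the same kind and the same labels on their children, disregarding the number of children. This takes finitely many steps.

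Steps for binary product nodes preserve the class. For the other nodes, apply Claim 2. If $n$ is constant, product nodes preserve the class and $\sharp$-nodes can only lower it. If $n$ is unlimited, $\sharp$-nodes preserve the class and product nodes can only raise it. ∎

**Conclusion.** Suppose $[\![S]\!](w)$ is at most a constant $n$. Then $r\notin I$, and $r\le[w]$ shows that $w$ is cheap.

Suppose instead that $[\![S]\!](w)$ is unlimited. Choose an unlimited $n$ with $n^{3m(m+3)}<[\![S]\!](w)$. Lemma 2.2 gives $r\in I$, and $[w]\le r$ shows that $w$ is not cheap.

Thus $f$ and $[\![S]\!]$ are limited on the same hyperwords. If only one of them were bounded on some set, a sequence from that set would contradict this. Hence $f\approx[\![S]\!]$. ∎

### Proof of Proposition 3.4

Use one leaf symbol $c$ and four binary symbols, written as pairs of bits. For a Sturmian word $z$, let $\tau_z$ be the infinite binary tree whose node $v$ has label $(z_{|v|},\beta(v))$. Here $\beta(v'10^i)$ is the $(i+1)$-th last bit of $v'$ if $|v'|>i$, and $\beta$ is $0$ on all other nodes.

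A *window of depth $n$* consists of the first $n$ levels of a subtree of $\tau_z$. For a term $p$, let $f_z(p)$ be the largest depth of a window occurring in $p$.

Sturmian words of different slopes have only finitely many common factors. So on the finite truncations of $\tau_z$, the function $f_z$ is unbounded, while $f_{z'}$ is bounded for each $z'$ of another slope. This gives uncountably many inequivalent functions. Only countably many classes are regular.

For each $\ell$ there is $\ell'>\ell$ with the following property: wherever a window of depth $\ell'$ occurs, its nodes of depth at most $\ell$ root pairwise different subterms. Two nodes of equal depth are told apart by $\beta$ at some extension $10^i$ with $i<\ell$. Nodes of different depths are told apart because $z$ has no arbitrarily long factors with a given period.

Fix an arity $r$ and a number $k$. Call a term *rigid* if it has no leaf $c$ and no repeated variable. There are finitely many rigid terms. Partition the terms into the following classes, whose number is bounded independently of $k$:

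- each rigid term forms its own class;
- the other terms $p$ with $f_z(p)>k$ form one class;
- the remaining terms are classified by their set of variables.

Terms in the class of the second kind are not separated, since a topmost $\square$ forces both values above $k$.

Let $p$ be of the third kind. Put $\ell=k+r+2$ and take $\ell'$ as above. We claim that no window of depth $\ell'$ occurs at the root of an instance of $p$. Otherwise, down to depth $\ell$, the term $p$ has no leaf $c$ and no repeated variable. As $p$ is not rigid, it has a path of length $\ell+1$. One of the first $r+1$ subtrees branching off this path has no variable down to depth $\ell$. That subtree contains a window of depth greater than $k$, a contradiction.

Now let $q$ be in the class of $p$, and consider a window of depth $n>k+\ell'$ in $C[p]$. Since $f_z(p)\le k$, descending at most $k$ levels reaches a node that comes from an ordinary symbol of $C$ or is the root of a copy of $p$. By the claim, the first $n-k-\ell'$ levels from that node contain no root of a copy. They therefore come entirely from $C$. As $q$ has the same variables as $p$, they also occur in $C[q]$. Thus

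$$f_z(C[q])\ge f_z(C[p])-k-\ell' .$$

By symmetry, $p$ and $q$ are not $(k,2k+\ell')$-separated. ∎

### Proof of Theorem 4.2

**The rounds.** List the $\mathcal J$-classes of $H$ so that each class precedes those strictly below it. We process them in this order. The invariant is that every letter, except possibly the last one, lies in the current class or a later one. After the final class, only one letter remains.

Each *phase* cuts the word into blocks and reduces all blocks, in parallel, to single letters. Blocks of length one are left alone. A *sweep* performs disjoint contractions, or disjoint expansions, for arbitrary pairs. It takes at most $m^2$ rounds. Let $Q$ be the current class.

*First phase.* Cut between adjacent letters $a,b$ unless $a,b,a\cdot b\in Q$. Consider a block $a_1\cdots a_k$ with $k\ge2$, and let $p_i$ be the product of its first $i$ letters.

By stability and induction, $p_i\mathrel{\mathcal L}a_i$, since $p_ia_{i+1}\mathrel{\mathcal L}a_ia_{i+1}\mathrel{\mathcal L}a_{i+1}$. Hence all $p_i$ lie in the $\mathcal R$-class of $a_1$. The class $Q$ is regular, because it contains $a_1$, $a_2$ and $a_1\cdot a_2$. So this $\mathcal R$-class contains an idempotent $e$, and $ep_i=p_i$.

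Choose $q_i,x_i\in H^1$ with $p_iq_i=e$ and $a_i=x_ip_i$, where $q_i$ depends only on $p_i$. For $i\ge2$, put $b_i=a_iq_i$. Then

$$p_{i-1}b_i=e,\qquad b_ip_i=x_ip_iq_ip_i=a_i .$$

Two sweeps therefore give

$$a_1\cdots a_k\ \longrightarrow\ p_1\,b_2p_2\cdots b_kp_k\ \longrightarrow\ e^{k-1}p_k .$$

Counting rounds and one more sweep leave $p_k$ or $e^\sharp\cdot p_k$. The phase takes at most $4m^2$ rounds.

If $e^\sharp\cdot p_k\in Q$, then $e^\sharp=ee^\sharp e$ is an idempotent $\mathcal H$-equivalent to $e$, so $e^\sharp=e$. Hence any resulting letter in $Q$ is the ordinary product of its block. By the choice of the cuts, two adjacent letters from $Q$ now have their product strictly below $Q$.

*One further phase for each $a\in Q$.* Cut after every letter other than $a$. Each block has the form $a^kb$, where $b=a$ is possible only in the last block. Choose $\omega\le m$ such that $e=a^\omega$ is idempotent. If $k\ge1$, write $k=q\omega+s$ with $1\le s\le\omega$.

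Multiply out the $q$ factors $a^\omega$ and the factor $a^sb$ in at most $m$ sweeps. If $q\ge1$, count $e^q$ and contract the two remaining letters. This takes at most $(m+1)m^2+1$ rounds.

The result is $\mathcal J$-below or equivalent to $a\cdot b$. Unless the block is the last one, it therefore lies in a later class. Apart from the last position, the phase thus removes all $a$'s and creates neither letters from $Q$ nor new adjacent pairs of them. After these phases, the invariant holds for the next class.

In total there are at most $m^4+5m^3+m\le4m^4$ rounds and at most $2m$ phases.

**Programs between phases.** In every phase, a cut depends only on the two adjacent letters. Remove empty nonterminals and trivial powers. If the word of a nonterminal $X$ has an internal cut, let $L_X$ be the part before the first cut and $R_X$ the part after the last. We construct a nonterminal $X'$ that generates names for the blocks in between.

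- For $X\to\beta$, replace each nonterminal $Y$ that has an internal cut by $L_YY'R_Y$. All other symbols, and the $L_Y$ and $R_Y$, are pieces without cuts. Merge adjacent pieces unless a cut separates them. The first and last results are $L_X$ and $R_X$. The others are blocks and receive names.
- For $X\to Y^k$ where $Y$ has an internal cut, use $X'\to WY'$, $W\to V^{k-1}$ and $V\to Y'\beta$. Here $\beta$ names the one or two blocks of $R_YL_Y$.
- For $X\to Y^k$ with cuts only between the copies, use the $(k-2)$-th power of a name for $Y$.

A new start rule adds the first and last block. The construction also supplies programs of polynomial size for all pieces, and hence for all named blocks.

Let $\pi$, $\nu$ and $\lambda$ count the power rules, the occurrences of nonterminals and the occurrences of letters. The new program satisfies

$$\pi'\le\pi,\qquad \nu'\le\nu+3\pi+1,\qquad \lambda'\le\lambda+2\nu+2 .$$

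At the end of the phase, each name is replaced by one letter. Over $2m$ phases, a program of size $s$ thus grows to size $O(m^2s)$.

**Programs within a phase.** It suffices to treat each named block and substitute the results for the names. Lengths of blocks are computed by arithmetic.

During the first two sweeps of a first phase, each marked intermediate word is the image of its block under a deterministic transducer that stores $p_i$. Such an image is computed by indexing nonterminals with states. For a rule $X\to Y^k$, the states at successive copies of $Y$ are ultimately periodic, with preperiod and period at most $m+1$. The image therefore consists of a short prefix, a power and a short remainder.

All other intermediate words of a block have the form $x^qy$, with $x$ and $y$ of length $O(m)$. None of these programs is passed to the next phase, so the total time is polynomial. ∎

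### Proof of Lemma 4.3

For a contraction, Lemma 2.3 gives $G_H(v')\le G_H(v)\le G_H(v')+\delta$. This also covers expansions. For a counting round it gives

$$\min(j+1,G_H(v'))\le G_H(v)\le\max(j,G_H(v'))+\delta .$$

Part (1) follows. In part (2), induction over the rounds gives $G_H(r)\le j$ in the first case and $G_H(r)>j$ in the second. Finally, $G_H(r)$ is $\infty$ for $r\in I_H$ and $0$ otherwise. ∎

### Proof of Lemma 5.2

Let $E$ have value $a$ and depth at most $D$. By induction on $E$, we have $E\langle L\rangle\leadsto_{N_L}a$. Also, $E\langle L\rangle$ has an $m!$-tree of height at most $2D$ and value $a$, in which each $\sharp$-gate contributes a $\sharp$-node above product nodes with $m!$ children. Since $m!\le N_{\lceil2\log m\rceil}$, Lemma 2.3 gives

$$\min(L,G_M(\bar v))\le G_M(v\langle L\rangle)\le G_M(\bar v)+\lceil2\log m\rceil+\delta .$$

Passing from $G_M$ to $F$ adds an error of at most $d$. ∎

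### Proof of Lemma 5.4

We argue by induction along the procedure. As long as depths are at most $D$ and there is no alarm, (P1) gives a monotone map $\varphi$ on $M$ with $\mathrm{row}(E)=\varphi(\bar E)$. So there are at most $m$ rows, and each $E_a$ has depth less than $m$.

Each new column removes a pair from the preorder $\varphi(x)\le\varphi(y)$ on $M$. In Step (2) this is immediate. In Step (3), the pair $(X,Y)$ is $(E_aE_b,E_{a\cdot b})$ or $(E_a^\sharp,E_{a^\sharp})$, so its rows were equal before. Hence at most $m^2$ columns are added.

Each side of a law has depth at most $2m^2+1$. All expressions given to probes therefore have depth at most $(m^2+1)(2m^2+m+1)\le D$.

On termination, the operations of $H$ are monotone by Step (2). By Step (3) and the monotonicity of $\varphi$, the laws (1) pass from $M$ to $H$. On idempotents, they give the axioms of a stabilization semigroup. In particular, if $ab$ is idempotent, then

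$$a(ba)^\sharp b=(ab)^\sharp ab=(ab)^\sharp(ab)^{m!}=(ab)^\sharp .$$

The set $I_H$ is downward closed by definition. The third rule holds by Step (3) for $s=x^{m!}$. The other rules hold by Step (1). ∎

### Proof of Lemma 5.5

There are at most $m+16m^4\le17m^4$ steps. All are rule steps, except those of type (b). Let $y_0,y_1,\dots$ be the readings, and suppose that every rule step changes the reading by less than $g$.

The value of $Z$ in $M$ is idempotent, whether or not the hypothesis is correct. So on the words $\bar v$, a step of type (b) is a counting round *in $M$*. By Lemmas 4.3(1) and 5.2, such a step

- lowers a reading $y_i\ge j+g$ by at most $2\gamma+\delta<g$;
- raises a reading $y_i\le j-g$ by at most $2\gamma+\delta<g$.

Assume first that $F(w)\ge j+t$ and $G_H(w)\le j-t$. Then $y_0=j+t$, and by induction $y_i\ge j+t-ig\ge j+g$ throughout. By Lemma 4.3(2), however, $r\notin I_H$. The base probe then shows that $E_r$ has its value outside $I$. So the last reading is at most $\gamma$, a contradiction.

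Assume instead that $F(w)\le j-t$ and $G_H(w)\ge j+t$. Then $y_i\le j-t+ig\le j-g$ throughout. Now $r\in I_H$, so the last reading is at least $L-\gamma$. This is again a contradiction.

Thus Step (2) succeeds. Let $a$ and $a'$ be the values in $M$ of the two sides of the rule, with readings $y$ and $y'$. By (P2), the threshold of the new probe stays between $y+2\gamma$ and $y+2\gamma+5\gamma m$. Lemma 5.2 then gives

$$\rho(a)\le y+\gamma<\theta<y+g-\gamma\le\rho(a') .\qquad∎$$

### Proof of Theorem 5.6

Consider a value of $m$ for which Assumptions 5.1 hold. By Lemma 5.5, each counterexample yields a probe and a pair of elements of $M$ that this probe distinguishes from then on.

By Lemma 5.4, the two sides of the rule had equal rows when the counterexample arrived. No earlier probe distinguished their values at that time, so the pair is new. Hence there are at most $m^2$ counterexamples. By (P2) and Lemmas 5.4 and 5.5, no other condition for doubling occurs either. The teacher must therefore accept.

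The assumptions hold as soon as $m\ge\mu$, so $m$ remains $O(\mu)$. For every value of $m$, valid or not, the doubling conditions allow only $O(m^2)$ equivalence queries and $O(m^3)$ starts of the table construction. Each start takes $m^{O(1)}$ value queries, and each counterexample takes $O(m^4)$ more.

All expressions are circuits of size $m^{O(1)}$. By Theorem 4.2, the context of each probe has a program of size polynomial in $m$ and the size of its counterexample. A reading takes $O(L)$ comparisons, where $L$ is $6\gamma$ or $j+t$. Summing over the successive values of $m$ gives the stated bounds. ∎
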